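# Sample Complexity of Recurrent Neural Networks: Optimal Rates and a Threshold at Twice the Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Akpinar, Kratzwald and Feuerriegel (2019) showed that recurrent neural networks (RNNs) with $a$ rectified linear units and inputs of length $b$ can be learned to excess squared error $\varepsilon$ from $\tilde O(a^4b/\varepsilon^2)$ samples. We find that the optimal sample size depends abruptly on the width of the network that the learner may return. With width $2a$, it suffices to draw $O((a^2b\ln(ab)+a^2\ln(1/\varepsilon))/\varepsilon)$ samples. For $b$ at most polynomial in $a$, no learner of any kind does better. In contrast, for inputs somewhat longer than $a$ and $\varepsilon\ge 2^{-k/4}$, every learner of width $2a-k$ needs $\Omega(a^2b\ln k/\varepsilon^2)$ samples. Thus the rate $\varepsilon^{-2}$ persists until the width is within $O(\ln(1/\varepsilon))$ units of $2a$, and it drops to $\varepsilon^{-1}$ at $2a$. The upper bound extends to multi-layer RNNs. For graphs with $n$ vertices, it gives $\tilde O(n^4/\varepsilon)$ in place of $\tilde O(n^6/\varepsilon^2)$.

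## 1 Introduction

A recurrent network reuses its weights at every time step, so its parameter count does not by itself determine how much data it needs. Akpinar et al. (2019) studied this issue for real-valued ReLU RNNs under the squared loss. They bounded the pseudo-dimension by counting arithmetic operations, and concluded that sample error minimization succeeds with $\tilde O(a^4b/\varepsilon^2)$ samples.

Sharper dimension bounds lower the power of $a$, but they do not settle the sample complexity. Under the squared loss, the dependence on $\varepsilon$ is also governed by the geometry of the set from which the learner picks its answer. This leads to two questions: *How many samples are necessary and sufficient to compete with the best RNN of a given size? How large a network must be fitted to attain this number?*

### 1.1 Contributions

**Optimal rates for recurrent neural networks.** Our bounds hold without restrictions on the size of the weights.

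1. *Upper bound.* A learner of width $2a$ needs only $O((a^2b\ln(ab)+a^2\ln(1/\varepsilon)+\ln(1/\delta))/\varepsilon)$ samples at confidence $1-\delta$. The input length does not multiply $\ln(1/\varepsilon)$.
2. *Lower bound for all learners.* Each of the three terms is necessary, with $\ln a$ in place of $\ln(ab)$.
3. *A threshold at twice the width.* For long inputs, learners of width slightly below $2a$ pay $\varepsilon^{-2}$ times essentially the full capacity of the class. In particular, we determine the order of the sample complexity as defined by Akpinar et al. whenever $Ca\le b\le a^{O(1)}$ and $2^{-a/4}\le\varepsilon\le10^{-4}$.

**Combinatorial graph problems.** The upper bound carries over to size-adaptive networks.

4. *Smaller training sets.* On graphs with at most $n$ vertices, $\tilde O(n^4/\varepsilon)$ samples suffice for one layer, and $\tilde O((n^4+d^2n^3)/\varepsilon)$ suffice for $d$ layers.

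### 1.2 Comparison with existing work

**Dimension vs. sample complexity.** For recurrent networks with $p$ weights and piecewise polynomial activations, Koiran and Sontag (1998) placed the VC-dimension between the orders $pb$ and $p^2b$. Fathollah Pour and Ashtiani (2023) give a lower bound linear in the length for sigmoid networks. The layerwise counting of Bartlett et al. (2019) applies to an unrolled ReLU RNN and gives pseudo-dimension $O(a^2b\ln(ab))$. We therefore regard the reduction from $a^4$ to $a^2$ as known. Our constructions adapt the bit extraction of Bartlett et al. (1998, 2019), together with sawtooth maps and the counting of pieces along lines as in Telgarsky (2016).

**Bounded vs. unbounded weights.** Under norm constraints, RNNs can be covered by discretizing their weights (Chen et al., 2019; Cheng et al., 2024). Ou and Bölcskei (2024) prove tight bounds of this type for feed-forward networks. Without constraints, the methods of Bartlett et al. (2019) and of Goldberg and Jerrum (1995) give entropies of order $a^2b\ln(ab/\varepsilon)$ and $a^3b+a^2\ln(1/\varepsilon)$, respectively. We obtain $a^2b\ln(ab)+a^2\ln(1/\varepsilon)$. This agrees with the first bound when $1/\varepsilon$ is polynomial in $ab$. For $b=a$ and $\varepsilon=2^{-a}$, it improves on both by a factor of order $a/\ln a$.

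**Proper vs. improper learning.** Lee et al. (1998) identified non-convexity as the source of lower bounds of order $\ln(1/\delta)/\varepsilon^2$ for learners that stay inside the class. Aggregation avoids this rate by leaving the class (Audibert, 2007; Lecué and Rigollet, 2014; Rakhlin et al., 2017), and our learning algorithm follows that approach. The non-convexity argument yields no factor for the network size and does not cover wider networks. To our knowledge, neither a matching $\varepsilon^{-2}$ lower bound for these RNNs nor the width needed to escape it was known.

### 1.3 Organization

Section 2 defines the learning problem and states the bounds. Section 3 applies them to graphs and discusses their scope, and Section 4 concludes. Complete proofs are in Appendix A.

## 2 Learning of real-valued RNNs

Throughout, $c$ and $C$ denote positive absolute constants whose values may change between occurrences.

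### 2.1 Mathematical preliminaries

**Statistical setting.** Let $\mathcal X_b$ be the set of real sequences $x=(x_1,\dots,x_\ell)$ with $1\le\ell\le b$. An RNN of width $a$ computes
$$h^t=(Wh^{t-1}+Ux_t+\beta)_+\in\mathbb R^a,\qquad f_\theta(x)=\langle V,h^\ell\rangle+\beta^o .$$
The parameter $\theta=(W,U,\beta,V,\beta^o,h^0)$ has $p=a^2+4a+1$ entries. All results remain true if $h^0=0$ is fixed.

Following Akpinar et al., we consider the class $\mathcal F_{a,b}$ of those $f_\theta$ that map $\mathcal X_b$ into $[0,1]$. Samples are drawn independently from a distribution on $\mathcal X_b\times[0,1]$, and the population error is $R(f)=\mathbb E(f(X)-Y)^2$.

**Sample complexity of learning algorithms.** We keep the benchmark $\mathcal F_{a,b}$ fixed and vary the width available to the learner.

**Definition 2.1 (Sample complexity at width $a'$).** For $a'\ge a$, let $M_{a'}(\varepsilon,\delta)$ be the least number of samples from which some algorithm, for every distribution, returns $\hat f\in\mathcal F_{a',b}$ satisfying
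$$R(\hat f)\le\inf_{f\in\mathcal F_{a,b}}R(f)+\varepsilon$$
with probability at least $1-\delta$. We write $M_\infty$ if $\hat f$ may be any measurable function.

The quantity $M_{a'}$ is non-increasing in $a'$, and the main theorem of Akpinar et al. bounds $M_a$. The known tools mentioned in Section 1.2 improve their bound, for $a\ge2$, to
$$M_a(\varepsilon,\delta)\le \frac{C}{\varepsilon^2}\Big[a^2b\ln(ab)+\ln\frac1\delta\Big].\tag{2.1}$$
A derivation is included in Appendix A.2.

### 2.2 Upper bounds for RNN sample complexity

#### 2.2.1 Single-layer RNNs

**Theorem 2.2 (Fast rate at width $2a$).** For $a\ge2$, $b\ge1$ and $\varepsilon,\delta\in(0,1/2)$,
$$M_{2a}(\varepsilon,\delta)\le\frac C\varepsilon\Big[a^2b\ln(ab)+a^2\ln\frac1\varepsilon+\ln\frac1\delta\Big].$$
The same number of samples suffices to compete with any set of width-$a$ RNNs that map a given input set $\mathcal X\subseteq\mathcal X_b$ into $[0,1]$. The learner returns the average of two networks from that set.

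*Proof.* See Appendix A.2. The main step encodes the activation patterns on a whole sample through those on only $p$ of its points. ∎

#### 2.2.2 Multi-layer RNNs

In the multi-layer model of Akpinar et al., each further layer reads the final state of the preceding layer as a sequence of scalars.

**Theorem 2.3 (Fast rate for multi-layer RNNs).** Consider any class of ReLU RNNs with

1. $d$ recurrent layers of given widths, each at most $a$, where $a\ge2$,
2. inputs of length at most $b$, and
3. one linear output unit with values in $[0,1]$.

For $\varepsilon,\delta\in(0,1/2)$, an average of two members attains excess error at most $\varepsilon$, with probability at least $1-\delta$, from
$$\frac C\varepsilon\Big[(a^2b+d^2a^3)\ln(abd)+da^2\ln\frac1\varepsilon+\ln\frac1\delta\Big]$$
samples.

*Proof.* See Appendix A.3. ∎

The earlier bound was $\tilde O(d^2a^4b/\varepsilon^2)$. Up to the logarithm, the depth and the input length now contribute separate terms.

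### 2.3 Lower bounds for RNN sample complexity

#### 2.3.1 Arbitrary learners

**Theorem 2.4 (Optimality of the fast rate).** For $a\ge C$, $b\ge6$, $0<\varepsilon\le10^{-4}$ and $0<\delta\le1/8$,
$$M_\infty(\varepsilon,\delta)\ge\frac c\varepsilon\Big[a^2b\ln a+a^2\ln\frac1\varepsilon+\ln\frac1\delta\Big].$$

*Proof.* See Appendix A.4. ∎

For $b\le a^{O(1)}$, Theorems 2.2 and 2.4 match in all four parameters, however small $\varepsilon$ is.

#### 2.3.2 Learners of width below $2a$

**Theorem 2.5 (Slow rate below width $2a$).** Suppose that

1. $k$ is an integer with $C\le k\le a$,
2. $b\ge Ca\ln a/\ln k$, and
3. $2^{-k/4}\le\varepsilon\le10^{-4}$ and $0<\delta\le1/8$.

Then
$$M_{2a-k}(\varepsilon,\delta)\ge\frac c{\varepsilon^2}\Big[a^2b\ln k+\ln\frac1\delta\Big].$$

*Proof.* See Appendix A.5. Each input presents an address, two vectors of dimension close to $a$, and then a query. The learner's network cannot retain both vectors until the query arrives. For most addresses, the learner must therefore discover which vector is slightly more useful. ∎

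Take $k=\lceil\sqrt a\rceil$ and combine this with (2.1) and Theorems 2.2 and 2.4.

**Corollary 2.6 (Threshold).** Fix $\lambda>1$. Let $a\ge C$, $Ca\le b\le a^\lambda$, $2^{-\sqrt a/4}\le\varepsilon\le10^{-4}$ and $0<\delta\le1/8$. Put $D=a^2b\ln a+\ln(1/\delta)$. With constants depending only on $\lambda$,
$$M_{a'}(\varepsilon,\delta)=\begin{cases}\Theta(D/\varepsilon^2),&a\le a'\le2a-\sqrt a,\\ \Theta(D/\varepsilon),&2a\le a'\le\infty.\end{cases}$$

Three consequences follow. (1) In this range, widening the fitted network by 99% saves at most a constant factor, whereas doubling it saves a factor of order $1/\varepsilon$. (2) Widening it further again saves at most a constant factor. (3) For $b\ge Ca\ln a$ and small $\varepsilon\ge2^{-a/4}$, the choice $k=\lceil4\log_2(1/\varepsilon)\rceil$ shows that $\Omega(a^2b/\varepsilon^2)$ samples are still needed at width $2a-O(\ln(1/\varepsilon))$.

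## 3 Application to combinatorial graph problems

### 3.1 Sample complexity of size-adaptive RNNs

The task is to predict a graph quantity, scaled to $[0,1]$, for graphs with at most $n$ vertices. The size-adaptive RNNs of Akpinar et al. have $n$ units per layer and read the adjacency matrix entry by entry. Substituting $a=n$ and $b=n^2$ in Theorems 2.2 and 2.3 gives the following.

**Theorem 3.1.** For $n\ge2$ and any class of $[0,1]$-valued size-adaptive RNNs with $d$ layers, excess error $\varepsilon$ is attained at confidence $1-\delta$ from
$$\frac C\varepsilon\Big[(n^4+d^2n^3)\ln(nd)+dn^2\ln\frac1\varepsilon+\ln\frac1\delta\Big]$$
samples. For $d=1$, the predictor is an RNN of width $2n$.

### 3.2 Discussion of findings

**Cost of depth.** The leading term remains $n^4\ln n/\varepsilon$ for every $d\le\sqrt n$. The earlier bound was $\tilde O(d^2n^6/\varepsilon^2)$.

**Scope of the results.** The lower bounds use real inputs and large weights, so we do not claim that Theorem 3.1 is optimal for adjacency matrices. When $b$ is superpolynomial in $a$, a gap between $\ln a$ and $\ln(ab)$ remains. Theorem 2.5 leaves open the cases of short inputs and of $\varepsilon<2^{-k/4}$. The learning algorithm is not claimed to be computationally efficient.

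## 4 Conclusion

For inputs of polynomial length, competing with the best ReLU RNN of width $a$ takes $\Theta((a^2b\ln a+a^2\ln(1/\varepsilon)+\ln(1/\delta))/\varepsilon)$ samples, and a network of width $2a$ attains this rate. For long inputs, the factor two cannot be reduced: slightly narrower learners, including sample error minimization within the original class, are held to the rate $\varepsilon^{-2}$.

## A Theoretical contributions

### A.1 Proof technique and preliminaries

**Cited results.** Besides the inequalities of Bernstein, Fano and Bretagnolle–Huber (see Tsybakov, 2009, for the last two), we use the following facts.

- **(F1)** For $N\ge p$ polynomials $g_i$ on $\mathbb R^p$ of degree at most $r$, where $r\ge1$, the vector $(\mathbf 1[g_i\ge0])_i$ takes at most $2(2eNr/p)^p$ values (Anthony and Bartlett, 1999, Theorem 8.3).
- **(F2)** The common zero set of any number of such polynomials has at most $(2r)^p$ connected components (Milnor, 1964).
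- **(F3)** Let a set system have growth function $\Pi$, and let $m\ge8/\gamma$. The probability that $m$ independent points miss some set of measure greater than $\gamma$ is at most $2\Pi(2m)2^{-\gamma m/2}$ (Blumer et al., 1989).
- **(F4)** For a $[0,1]$-valued class of pseudo-dimension $P\ge1$, sample error minimization under the squared loss needs $O((P+\ln(1/\delta))/\varepsilon^2)$ samples. This is the standard consequence of chaining with the packing bound of Haussler (1995).

**Counting computation paths.** An *$(a,r,T)$-tree* on $\mathbb R^p$ is a rooted tree of depth $T$ in which each inner node carries $a$ polynomials of degree at most $r$ and has $2^a$ children. A point $\theta$ moves from a node to the child indexed by $(\mathbf 1[g_i(\theta)\ge0])_{i\le a}$.

Applying (F1) level by level to $m$ trees gives a count of degree $pT$ in $m$. The next lemma lowers the degree to $p$. It combines the classical reduction of cells to zero sets (Anthony and Bartlett, 1999, Chapter 7) with the idea of sample compression (Littlestone and Warmuth, 1986).

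**Lemma A.1.** In any $m$ such trees, the points of $\mathbb R^p$ realize at most $(mT)^p(4ear)^{p(T+1)}$ different $m$-tuples of paths.

*Proof.* Choose one witness $\theta$ for each realized tuple. Add a separate small positive constant to each polynomial at each node, so that every witness keeps its paths. The image of a polynomial map $\mathbb R^p\to\mathbb R^{p+1}$ has measure zero. We may therefore choose the constants so that no $p+1$ of the polynomials have a common zero. It suffices to count tuples in the perturbed trees.

Any $p$ trees realize at most $(4ear)^{pT}$ tuples of paths. This follows from (F1) with $N=pa$, applied once per level.

Now fix a realized tuple $\pi$ of $m$ paths. Let $S$ be the nonempty closed set on which every polynomial along these paths has its prescribed sign or vanishes. Choose a point of $S$ at which the set $J$ of vanishing path polynomials is maximal under inclusion. Then $|J|\le p$. Let $\Gamma$ be the connected component of the zero set of $J$ that contains this point, with $\Gamma=\mathbb R^p$ if $J$ is empty.

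By maximality, no path polynomial outside $J$ vanishes anywhere on $\Gamma\cap S$. Hence $\Gamma\cap S$ is open as well as closed in $\Gamma$, and so it equals $\Gamma$. In each tree that contributes nothing to $J$, every point of $\Gamma$ therefore follows the path given by $\pi$.

Consequently, $\pi$ is determined by:

- a list of $p$ trees, with repetition allowed, that includes all contributors to $J$ (at most $m^p$ choices);
- the paths of $\pi$ in these trees (at most $(4ear)^{pT}$ choices);
- the set $J$ among the at most $paT$ polynomials on these paths (at most $(eaT)^p$ choices);
- the component $\Gamma$ (at most $(2r)^p$ choices, by (F2)).

Multiplying these numbers proves the claim. ∎

**From counting to learning.** For a class $\mathcal F$ of $[0,1]$-valued networks, let $\Pi_\gamma(m)$ be the largest number of vectors $(\lfloor f(x^{(i)})/\gamma\rfloor)_{i\le m}$, $f\in\mathcal F$, on $m$ inputs. Networks depend continuously on $\theta$. We may thus pass to a countable subclass that is dense under pointwise convergence, which settles measurability.

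The following lemma is a variant of the aggregation methods cited in Section 1.2. We prove it in the form that we need.

**Lemma A.2.** Let $E\ge0$ and $p\ge1$. Suppose that $\ln\Pi_\gamma(m)\le E+p\ln(m/\gamma)$ for all $m\ge1$ and $0<\gamma<1$. Then, for $\varepsilon,\delta\in(0,1/2)$, an average of two members of $\mathcal F$ attains excess error $\varepsilon$ at confidence $1-\delta$ from $C[E+p\ln(p/\varepsilon)+\ln(1/\delta)]/\varepsilon$ samples.

*Proof.* Put $\gamma=\varepsilon/6$ and draw two independent samples, each of size
$$m=\Big\lceil\frac{400}\gamma\Big(E+p\ln\frac{800p}{\gamma^2}+\ln\frac4\delta\Big)\Big\rceil .$$
Since $p\ln(2m/\gamma)\le\gamma m/400+p\ln(800p/\gamma^2)$, we have
$$\ln\Pi_\gamma(2m)+\ln(4/\delta)\le\gamma m/200.\tag{A.1}$$

*First sample.* Let $G\subseteq\mathcal F$ contain one representative of each quantized vector on this sample. Fix $f^*\in\mathcal F$ with $R(f^*)\le\inf_{\mathcal F}R+\gamma$, and let $g^*$ be its representative. Apply (F3) to the sets $\{x:\lfloor f(x)/\gamma\rfloor\ne\lfloor f^*(x)/\gamma\rfloor\}$, $f\in\mathcal F$. By (A.1), with probability at least $1-\delta/2$, the set belonging to $g^*$ has measure at most $\gamma$. Then $\mathbb E|g^*-f^*|\le2\gamma$, and hence $R(g^*)\le R(f^*)+4\gamma$.

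*Second sample.* Write $R_m$ and $\|\cdot\|_m$ for the empirical error and $L_2$ norm on this sample. Let $\hat g$ minimize $R_m$ over $G$. Let $g'$ minimize
$$R_m\big(\tfrac12(\hat g+g)\big)+\tfrac18\|\hat g-g\|_m^2=\tfrac12\big(R_m(\hat g)+R_m(g)\big)-\tfrac18\|\hat g-g\|_m^2$$
over $g\in G$, and return $\hat f=(\hat g+g')/2$. Comparison with $g=g^*$ gives
$$R_m(\hat f)-R_m(g^*)\le-\tfrac18\big(\|\hat g-g'\|_m^2+\|\hat g-g^*\|_m^2\big)\le-\tfrac1{16}\|\hat f-g^*\|_m^2.\tag{A.2}$$

Condition on the first sample. For a fixed average $f$ of two members of $G$, put
$$\Delta=(f-Y)^2-(g^*-Y)^2+\tfrac1{16}(f-g^*)^2,\qquad v=\mathbb E(f-g^*)^2 .$$
Then $|\Delta|\le3|f-g^*|\le3$. By Bernstein's inequality, with probability at least $1-e^{-s}$ the sample mean $\bar\Delta$ satisfies
$$\mathbb E\Delta\le\bar\Delta+\sqrt{18vs/m}+4s/m\le\bar\Delta+v/16+76s/m .$$
Equivalently, $R(f)-R(g^*)\le\bar\Delta+76s/m$.

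Take $s=\ln(2|G|^2/\delta)$, which is at most $\gamma m/100$ by (A.1), and apply a union bound over the averages. By (A.2), $\bar\Delta\le0$ for $f=\hat f$. Thus $R(\hat f)\le R(g^*)+\gamma$ with probability at least $1-\delta/2$. The total excess error is at most $6\gamma=\varepsilon$. ∎

**From testing to lower bounds.** Let $d_H$ denote Hamming distance and $[N]=\{1,\dots,N\}$. Both lower bounds end with the same standard reduction.

**Lemma A.3.** Let $N\ge2$, and let $P_\sigma$, $\sigma\in[N]^K$, be distributions with pairwise Kullback–Leibler divergence at most $\kappa$. Suppose that, for every $\sigma$, an estimator based on $m$ samples satisfies $d_H(\hat\sigma,\sigma)<K/8$ with probability at least $1-\delta$, where $\delta\le1/8$. Then $m\kappa\ge c(K\ln N+\ln(1/\delta))$.

*Proof.* A Hamming ball of radius $K/4$ has at most $2^{0.82K}(N-1)^{K/4}\le N^{5K/6}$ points. Greedy selection therefore gives a set $\Sigma$ of at least $N^{K/6}$ points at mutual distance greater than $K/4$. The estimator identifies each member of $\Sigma$ with probability at least $1-\delta$.

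The Bretagnolle–Huber inequality for two members gives $2\delta\ge\frac12e^{-m\kappa}$. Hence $m\kappa\ge\frac13\ln(1/\delta)\ge\ln2$. Fano's inequality gives $m\kappa+\ln2\ge\frac78\ln|\Sigma|$. Together these prove the claim. ∎

We will also use that the divergence between Bernoulli laws with means $\mu$ and $\mu'$ is at most $(\mu-\mu')^2/(\mu'(1-\mu'))$.

### A.2 Proof of Theorem 2.2

Fix an input $x$. Once the activation pattern before time $t$ is fixed, the $a$ pre-activations at time $t$ are polynomials in $\theta$ of degree at most $t+1$. For any threshold $\tau$, the inequality $f_\theta(x)\ge\tau$ is therefore decided by an $(a,b+2,b+1)$-tree, padded with constant polynomials where necessary.

Apply Lemma A.1 to $m$ inputs and the thresholds $\gamma,2\gamma,\dots,\lfloor1/\gamma\rfloor\gamma$. This gives
$$\ln\Pi_\gamma(m)\le Ca^2b\ln(ab)+p\ln(m/\gamma).$$
Lemma A.2 now yields the stated sample size. Running two networks side by side realizes their average as an RNN of width $2a$ with values in $[0,1]$. ∎

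To obtain (2.1), use one tree for each of $m$ pseudo-shattered inputs. Then $m\ln2\le Ca^2b\ln(ab)+p\ln m$, so $m\le Ca^2b\ln(ab)$, and (F4) applies.

### A.3 Proof of Theorem 2.3

The first layer has $O(a^2)$ parameters. By Lemma A.1, the logarithm of the number of its joint activation patterns on $m$ inputs is at most $C[a^2b\ln(ab)+a^2\ln m]$.

Fix one such joint pattern. On each input, the final state of the first layer is then a polynomial in $\theta$ of degree at most $b+1$. At most $(d-1)a$ steps and one threshold comparison remain. They form an $(a,b+da+2,da)$-tree in $O(da^2)$ variables. A second application of Lemma A.1, multiplied by the first count, gives
$$\ln\Pi_\gamma(m)\le C\big[(a^2b+d^2a^3)\ln(abd)+da^2\ln(m/\gamma)\big].$$
Lemma A.2 completes the proof. ∎

### A.4 Proof of Theorem 2.4

All networks that we construct start from $h^0=0$. They use four building blocks.

**Switches.** We may prescribe times at which a unit is *off*, that is, forced to zero. On a bounded set of inputs, this costs $O(1)$ additional units as long as there are $O(1)$ switching times in total.

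To see this, use a clock unit $h^t=(h^{t-1}+1)_+=t$. For any fixed integer $s\ge0$, one more unit holds $(t-s)_+$. Thus, for $s\ge1$, the indicator $\mathbf 1[t>s]=(t-s)_+-(t-1-s)_+$ is a linear function of the state at time $t-1$. Such indicators can add a large negative bias at exactly the prescribed times. The pre-activations of the intended computation are bounded, so by induction on $t$ a sufficiently negative bias reproduces that computation.

**Output.** If $\zeta$ is an affine function of $h^{t-1}$, two units provide $(\zeta)_+-(\zeta-1)_+$ at time $t$. This lies in $[0,1]$ for every input and equals $\zeta$ when $\zeta\in[0,1]$. We always read the output from such a pair, which ensures membership in $\mathcal F_{a,b}$.

**Selectors.** Let $v_1,\dots,v_n\in[0,1]$ be linear functions of $h^{t-1}$, put $v_0=0$, and let $x_t=j\in\{0,\dots,n\}$. Then
$$v_j=\sum_{i=1}^n\big[(v_i+i-j)_+-(v_i+i-j-1)_+\big]-(n-j)_+ .$$
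So $v_j$ is a linear combination of $2n+1$ units at time $t$. The combination vanishes when these units are off.

**Registers.** A *$q$-register* holds a number $y\in[0,1]$ in the units $(y-i/q)_+$, $0\le i<q$. Every continuous function of $y$ that vanishes at $0$ and is affine between consecutive multiples of $1/q$ is a linear combination of these units. An example is the sawtooth
$$Z_q(y)=\operatorname{dist}(qy,2\mathbb Z),\qquad\text{which satisfies}\quad Z_q\circ Z_{q'}=Z_{qq'} .$$

**Lemma A.4 (Memory).** Let $n,s\ge1$, $q=2^s$ and $5\le T\le b$. There are $K=n^2s(T-4)$ sequences $z$ of length $T$, called *addresses*, with the following property. For every $\sigma\in\{0,1\}^K$, some RNN with $3n+2q+2s+O(1)$ units has a unit that holds $\sigma_z$ from time $T$ onward, on every input in $\mathcal X_b$ that starts with $z$ and continues with entries in $[0,1]$.

*Proof.* An address has the form $(i,j,0,x_4,\dots,x_{T-1},0)$ with $i,j\in[n]$. Exactly one of $x_4,\dots,x_{T-1}$ is nonzero, and it lies in $[s]$. Let $S\in[0,1]^{n\times n}$ be a table, chosen below.

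*Table units.* A first group, on only at time $1$, holds $(i-l)_+$ for $0\le l<n$. These functions of $i\in[n]$ form a triangular basis, so $S_{i1},\dots,S_{in}$ are linear functions of $h^1$. A second group, on only at time $2$, is a selector that provides $S_{ij}$. We call these $3n+1$ units the *table units*.

*Digits.* A $2q$-register is on at times $3,\dots,T-2$. It receives the value of this selector plus $Z_{2q}$ of its own previous content. At time $t$ it thus holds $y^t=Z_{2q}^{\circ(t-3)}(S_{ij})$.

The map $Z_{2q}$ sends each interval $I_\nu=[2\nu/(2q),(2\nu+1)/(2q)]$, $0\le\nu<q$, onto $[0,1]$. By taking preimages, we can choose $S_{ij}$ so that $y^3,\dots,y^{T-2}$ visit any prescribed sequence of these intervals. Each table entry therefore stores $T-4$ arbitrary digits of $s$ bits each, and we use them to store $\sigma$.

*Bits.* For $l\in[s]$, let $\phi_l$ equal the $l$-th bit of $\nu$ on $I_\nu$, set $\phi_l(1)=0$, and interpolate linearly. Since $\phi_l(0)=0$, each $\phi_l$ is linear in the register units. A second selector, on at times $4,\dots,T-1$, provides $\phi_{x_t}(y^{t-1})$, which is read as $0$ when $x_t=0$. A last unit, always on, sums these values over time. From time $T$ onward it holds the addressed bit. ∎

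*Proof of Theorem 2.4.* Let $2\le N\le1/(400\varepsilon)$ and $\gamma=5\sqrt{N\varepsilon}\le1/4$. Suppose that there are distinct inputs $x_{i,\nu}$, for $i\in[K]$ and $\nu\in[N]$, such that for each $\sigma\in[N]^K$ some $f_\sigma\in\mathcal F_{a,b}$ satisfies
$$f_\sigma(x_{i,\nu})=\tfrac12+\gamma\,\mathbf 1[\sigma_i=\nu].\tag{A.3}$$

Let $X$ be uniform on these inputs, and let $Y$ be Bernoulli with mean $f_\sigma(X)$. The excess error of $\hat f$ is $\|\hat f-f_\sigma\|^2$, and
$$\|f_\sigma-f_{\sigma'}\|^2=50\varepsilon\,d_H(\sigma,\sigma')/K .$$
If the excess error is at most $\varepsilon$, the function $f_{\hat\sigma}$ nearest to $\hat f$ satisfies $\|f_{\hat\sigma}-f_\sigma\|^2\le4\varepsilon$. Hence $d_H(\hat\sigma,\sigma)<K/8$. All divergences are at most $\frac{16}3\cdot50\varepsilon$, so Lemma A.3 gives
$$M_\infty(\varepsilon,\delta)\ge c\,[K\ln N+\ln(1/\delta)]/\varepsilon .$$

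We realize (A.3) in two ways. Let $n=2^s$ lie in $(a/20,a/10]$.

First, apply Lemma A.4 with $q=n$ and $T=b-1$, and use the last time step for the output. Grouping the addresses into pairs gives (A.3) with $N=2$ and $K\ge ca^2b\ln a$.

Second, let $N=\lfloor1/(400\varepsilon)\rfloor$ and $K=n^2$. Use the table units with $S_{ij}=\sigma_{ij}/N$, and the inputs $(i,j,\nu,0)$. For the integer $y=NS_{ij}-\nu$, three units at time $3$ provide $(y+1)_+-2(y)_++(y-1)_+=\mathbf 1[y=0]$. This gives (A.3) with $K\ln N\ge ca^2\ln(1/\varepsilon)$.

Both networks have at most $7n+O(1)\le a$ units. Averaging the two lower bounds proves the theorem. ∎

### A.5 Proof of Theorem 2.5

Let $q=2^s$ lie in $(k/50,k/25]$, and put
$$w=a-\lfloor k/4\rfloor,\qquad n=\lfloor a/5\rfloor,\qquad T=\lfloor b/4\rfloor,\qquad \Omega=q^T .$$
Put also $\gamma=200\varepsilon\le\frac14$ and $\alpha=\frac14+\gamma$. If the constant in the hypotheses is large enough, then
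$$3n+2\le w,\qquad 2T+3w+3\le b,\qquad 16w^3(2a)^{2a}/\Omega\le2^{-a}\le\varepsilon.\tag{A.4}$$
The last condition holds because $\ln\Omega\ge cb\ln k$. Lemma A.4 supplies $K\ge ca^2b\ln k$ addresses.

**The distributions.** Draw an address $z$, a vector $u=(u^0,u^1)\in[0,1]^w\times[0,1]^w$ and a query $v\in\{0,1\}^w$, independently and uniformly. The input is $(z,u^0,u^1,v)$ followed by $T+3$ zeros.

Let $\chi(y)=1$ if $Z_\Omega(y)>1/2$, and $\chi(y)=-1$ otherwise. This square wave changes sign at intervals of length $1/\Omega$. For $j\in\{0,1\}$, put $\chi_j=\chi(\langle u^j,v\rangle/w)$.

For $\sigma\in\{0,1\}^K$, the distribution $P_\sigma$ has labels $Y\in\{0,1\}$ with
$$\mu:=\mathbb E[2Y-1\mid X]=\alpha_{z,0}\chi_0+\alpha_{z,1}\chi_1,\qquad\alpha_{z,j}=\tfrac14+\gamma\mathbf 1[\sigma_z=j].$$
The conditional means of $Y$ lie in $[1/8,7/8]$ and vary with $\sigma$ by at most $\gamma$. All divergences are therefore at most $10\gamma^2$.

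For a predictor $f$, write $g=2f-1$. Then
$$R(f)=\tfrac14(1-G(f)),\qquad\text{where}\quad G(f)=\mathbb E[2g\mu-g^2].\tag{A.5}$$

We first show that width $a$ suffices to look up the more useful vector and retain it. The table units are reused to store that vector.

**Lemma A.5.** Under $P_\sigma$, we have $\sup_{f\in\mathcal F_{a,b}}G(f)\ge\alpha^2$.

*Proof.* Given $v$, the variables $\chi_0$ and $\chi_1$ are independent and identically distributed, so $\mathbb E\chi_0\chi_1\ge0$. Hence $f^*=(1+\alpha\chi_{\sigma_z})/2$ satisfies $G(f^*)\ge\alpha^2$. It suffices to approximate $f^*$ in $L_2$ by members of $\mathcal F_{a,b}$.

*Loading.* Lemma A.4 makes $\sigma_z$ available from time $T$. The unit $(x_t-\sigma_z)_+$ is on while $u^0$ is read, and the unit $(x_t-1+\sigma_z)_+$ is on while $u^1$ is read. Their sum $e^t$ passes the entries of $u^{\sigma_z}$ and is zero otherwise. It feeds a ring of $w$ units, which are on for $t>T$:
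$$r_1^t=(r_w^{t-1}+e^{t-1})_+,\qquad r_l^t=(r_{l-1}^{t-1})_+\quad(2\le l\le w).$$
The $w$ entries arrive consecutively and circulate without collision. For either value of $\sigma_z$, the unit $r_{w-1}$ holds $u_i^{\sigma_z}$ at time $T+2w+i-1$.

*Answering.* The unit $(r_{w-1}^{t-1}+x_t-1)_+$ is on while $v$ is read, and it holds $u_i^{\sigma_z}v_i$ at time $T+2w+i$. Another unit sums these products. A unit that is on only at time $T+3w+2$ holds $y=\langle u^{\sigma_z},v\rangle/w$ and passes it to a $q$-register that iterates $Z_q$. Thus $Z_\Omega(y)$ is a linear function of the state at time $2T+3w+2$.

In the final step, output $\frac{1-\alpha}2+\alpha[(\zeta)_+-(\zeta-1)_+]$ with $\zeta=B(Z_\Omega(y)-\frac12)$. This converges pointwise to $f^*$ as $B\to\infty$.

*Sharing units.* Now identify the $3n+1$ table units with ring units. Along the ring, place the second table group first, then the first group, then the remaining units. By (A.4), at least one unit remains. So no unit of the first group is the ring predecessor of a unit of the second. A shared unit is on at its original time, $1$ or $2$, and at all times after $T$. The ring connections then contribute nothing to any unit that is on at a time $t\le T$.

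Let $\eta>0$. Using positive homogeneity, rescale the table computation so that the first group carries $\eta$ times its former values and the second group $\eta^2$ times its former values. Compensate by multiplying the weights from the second group into the $2q$-register by $\eta^{-2}$. Leave the ring weights unchanged. The bit $\sigma_z$ is still computed exactly.

All table weights and biases entering the shared units now tend to zero with $\eta$. After time $T$, the $2q$-register is off, so the large weights have no effect. Hence, for fixed $B$, the output converges as $\eta\to0$ to that of the network with a separate ring. The switches are implemented separately for each $\eta$. Dominated convergence gives the required approximation.

The total width is $w+3q+2s+O(1)\le w+k/5+O(1)\le a$. ∎

We next show that a network of width $2a-k$ loses one of the two vectors on almost every input.

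**Lemma A.6.** To each $f\in\mathcal F_{2a-k,b}$ one can assign $\hat\sigma\in\{0,1\}^K$ such that, under every $P_\sigma$,
$$G(f)\le\alpha^2-\frac\gamma4\cdot\frac{d_H(\hat\sigma,\sigma)}K+2\varepsilon .$$

*Proof.* Fix a network computing $f$ and an address $z$. Partition the cube $[0,1]^{2w}$ of vectors $u$ into *cells*, according to the activation pattern during the $2w$ steps in which $u$ is read. Each cell $Q$ is convex. On $Q$, the state after these steps is an affine function of $u$, with linear part $A_Q$. The output depends on $u$ only through this state.

*Step 1: few points lie near the boundary of their cell.* Consider a segment on which the activation pattern so far is constant. The next pre-activations are affine on it, so they split it into at most $2a-k+1\le2a$ intervals. Every line thus meets at most $(2a)^{2a}$ cells.

Put $\rho=4w^2/\Omega$. Call $u$ *bad* if moving it by $\pm\rho$ along some coordinate axis takes it out of its cell. By Fubini's theorem and (A.4), the bad points have volume at most $4w\rho(2a)^{2a}\le\varepsilon$. If $u\in Q$ is not bad, convexity gives $u+\xi\in Q$ whenever $\|\xi\|_1\le\rho$.

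*Step 2: each cell loses one block.* The kernel of $A_Q$ has dimension at least $2w-(2a-k)\ge k/2$. Take a matrix whose columns form a basis of the kernel. Among its square submatrices that use all columns, choose one of largest absolute determinant, and let $I$ be its set of rows. Multiplying by its inverse gives a basis $(\xi_i)_{i\in I}$ whose restrictions to $I$ are the unit vectors. By Cramer's rule, all entries of the $\xi_i$ have absolute value at most $1$.

One of the two blocks of coordinates contains at least $k/4$ elements of $I$. Call its index $j=j(Q)$, and let $\tilde v\in\mathbb R^{2w}$ equal $v$ on this block and zero on the other.

For $i\in I$ in block $j$, the number $\langle\tilde v,\xi_i\rangle$ equals $\tilde v_i$ plus a function of the coordinates of $\tilde v$ outside $I$. Given those coordinates, the events $|\langle\tilde v,\xi_i\rangle|\ge1/2$ are independent, and each has probability at least $1/2$. So at least one of them occurs, except for a set of queries of probability at most $2^{-k/4}\le\varepsilon$.

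When one occurs, rescaling $\xi_i$ gives a vector $\xi$ with
$$A_Q\xi=0,\qquad\langle\tilde v,\xi\rangle/w=1/\Omega,\qquad\|\xi\|_1\le\rho .$$

*Step 3: the output is almost uncorrelated with the lost block.* Fix such $v$ and $\xi$. A line $\{u+\tau\xi:\tau\in\mathbb R\}$ meets $Q$ in an interval of values of $\tau$, of length $\ell$ say. On this interval, $g$ is constant with $|g|\le1$, and $\chi_j$ is a square wave that changes sign at unit intervals. Therefore $|\int g\chi_j\,d\tau|\le\min(\ell,1)$.

The number $\min(\ell,1)$ is also the measure of those $\tau$ in the interval for which $\tau+1$ lies outside it. By Step 1, the corresponding points are bad. Integrating over parallel lines shows that $|\int_Qg\chi_j\,du|$ is at most the volume of the bad points in $Q$. For the exceptional queries, we bound it by $\operatorname{vol}(Q)$. Summing over the cells gives
$$\sum_Q\Big|\mathbb E_v\int_Qg\,\chi_{j(Q)}\,du\Big|\le2\varepsilon.\tag{A.6}$$

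*Step 4: the bound on $G$.* For either $j$, completing the square gives
$$2g\mu-g^2\le\alpha_{z,1-j}^2+2\alpha_{z,j}\,g\chi_j .$$
Use this with $j=j(Q)$ on each cell. Since $2\alpha_{z,j}\le1$, inequality (A.6) yields
$$\mathbb E[2g\mu-g^2\mid z]\le\sum_Q\operatorname{vol}(Q)\,\alpha_{z,1-j(Q)}^2+2\varepsilon .$$

Choose $\hat\sigma_z$ so that the cells with $j(Q)=1-\hat\sigma_z$ have total volume at least $1/2$. This choice does not depend on $\sigma$. The sum on the right is always at most $\alpha^2$. If $\hat\sigma_z\ne\sigma_z$, then on at least half the volume the coefficient is $1/16\le\alpha^2-\gamma/2$, so the sum is at most $\alpha^2-\gamma/4$. Averaging over $z$ proves the lemma. ∎

*Proof of Theorem 2.5.* Suppose that a learner returns $\hat f\in\mathcal F_{2a-k,b}$ with excess error at most $\varepsilon$ under $P_\sigma$. By (A.5) and Lemma A.5, $G(\hat f)\ge\alpha^2-4\varepsilon$. Lemma A.6 then gives
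$$d_H(\hat\sigma,\sigma)\le24\varepsilon K/\gamma=0.12K<K/8 .$$
Apply Lemma A.3 with $N=2$ and $\kappa=10\gamma^2=4\cdot10^5\varepsilon^2$. The learner needs at least $c[K+\ln(1/\delta)]/\varepsilon^2$ samples, and $K\ge ca^2b\ln k$. ∎
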